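# Short Proofs for Stochastic Gradient Barker Dynamics via a Two-Point Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Barker dynamics (SGBD) is a sampling algorithm in which a noisy gradient sets the sign of each increment. Mauri and Zanella (2024) characterized the bias that the noise causes in this choice: its direction, its size, a correction accurate to 0.019, a noise level beyond which no unbiased estimator exists, and the best estimator at high noise. We give a simpler proof of the whole characterization, with the same assumptions and constants. One elementary inequality, comparing the mean of an estimator at two opposite gradients, yields the direction of the bias, the noise tolerance and the optimality of the sign rule. The two numerical bounds come from a single substitution. We also derive the value of the tolerance level and correct the equality cases of the optimality statements.

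## 1 INTRODUCTION

Sampling algorithms for large datasets often replace the gradient of the log-posterior by a mini-batch estimate (Welling and Teh, 2011). In the Barker proposal (Livingstone and Zanella, 2022; see Vu et al., 2026, for a review), the gradient enters only through the probability of keeping or reversing a random increment. That probability is a non-linear function of the gradient, so an unbiased gradient estimate does not give an unbiased choice of sign.

The main theoretical result of Mauri and Zanella (2024), henceforth MZ, is a characterization of this bias. It is stated as four propositions and two corollaries, and we prove all six. The original argument uses two algebraic lemmas on the logistic function, an integral comparison restricted to symmetric estimators, and completeness of the normal family to lift that restriction. None of these steps is needed.

Our proof rests on one observation: *under symmetric unimodal noise, no estimator separates the gradients $\delta$ and $-\delta$ better than the sign of the observation does.* This is the two-point comparison of Neyman and Pearson (1933), used for lower bounds as in Le Cam (1973). It gives the optimality statements directly. Letting $\delta\to0$ gives the noise tolerance. Exchanging the roles of the gradient noise and of the algorithm's own randomness gives the direction of the bias.

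For the two numerical bounds we keep the normal approximation used by MZ, and treat their three estimators as one family of threshold rules. The threshold view of Barker's rule under mini-batch noise appears in Bardenet et al. (2017) and Seita et al. (2017).

Section 2 fixes notation. Section 3 states the results, numbered as in MZ: Sections 3.1 and 3.2 describe the bias and its correction, and Sections 3.3 and 3.4 describe the limits of any correction. Section 4 compares the argument with earlier ones, and Section 5 concludes. Complete proofs are in the supplement.

## 2 BACKGROUND

Let $\pi(\theta)\propto e^{g(\theta)}$ be a target density on $\mathbb R^d$. We fix a state $\theta$ and a coordinate $j$, and write $\delta=\partial_j g(\theta)$. The algorithm observes $\hat\delta=\delta+\eta$, where $\eta$ is the gradient noise. The standard normal CDF and PDF are $\Phi$ and $\phi$, and $F(y)=(1+e^{-y})^{-1}$ is the logistic CDF.

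### 2.1 The Barker Flip

Given a proposed increment $z$, the Barker scheme moves by $z$ with probability
$$p(\delta,z)=F(z\delta),$$
and by $-z$ otherwise. SGBD replaces this probability by an *estimator* $\hat p(\hat\delta,z)$. Here $\hat p(\cdot,z)$ is a measurable function with values in $[0,1]$, which may depend on the law of $\eta$.

For $z\ne0$ it is convenient to set
$$x=z\delta,\qquad \xi=z\eta,\qquad h(y)=\hat p(y/z,z).$$
The target value is then $F(x)$, and the mean of the estimator is $\mathbb E[h(x+\xi)]$.

For a logistic random variable $L$ and $a\ge0$, define the *threshold rule*
$$h_a(y)=\Pr(y+aL>0)=\begin{cases}F(y/a)&a>0,\\ \mathbf 1(y>0)&a=0.\end{cases}\tag{1}$$
All three estimators of MZ have this form.

We put $k=1.702$ and $\varepsilon=0.0095$. Like MZ, we use the classical bound
$$|F(y)-\Phi(y/k)|<\varepsilon\qquad\text{for all }y\in\mathbb R\tag{2}$$
(Haley, 1952; Bowling et al., 2009, Section 3.2). It is needed only for the constant 0.019, and Supplement B verifies it.

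## 3 THE BIAS OF STOCHASTIC GRADIENT BARKER DYNAMICS

### 3.1 The vanilla estimator

Vanilla SGBD uses $p(\hat\delta,z)$, which is the rule $h_1$.

**Condition 1** (Symmetry). *The variables $\eta$ and $-\eta$ have the same law.*

**Proposition 1** (Direction of bias). *Under Condition 1,*
$$\left|\mathbb E[p(\hat\delta,z)]-\tfrac12\right|\le\left|p(\delta,z)-\tfrac12\right|.$$

Noise therefore brings the flip closer to a fair coin toss. No density or moment of $\eta$ is required.

### 3.2 The corrected estimator

**Condition 2** (Normality). *$\eta\sim N(0,\tau^2)$ for some $\tau>0$.*

Under this condition we write $s=|z|\tau$, so that $\xi\sim N(0,s^2)$.

**Proposition 2** (Size of bias). *Under Condition 2, with $c=k/\sqrt{k^2+z^2\tau^2}$,*
$$\left|\mathbb E[p(\hat\delta,z)]-p(c\delta,z)\right|<0.019.$$

The corrected estimator of MZ is
$$\tilde p(\hat\delta,z)=\begin{cases}p\big(k\hat\delta/\sqrt{k^2-z^2\tau^2},\,z\big)&|z|\tau<k,\\ \mathbf 1(z\hat\delta>0)&\text{otherwise.}\end{cases}$$
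Both branches are the rule $h_a$ with $a=\sqrt{\max\{1-s^2/k^2,0\}}$. The correction thus injects less logistic noise, to make room for the noise already in the gradient.

For $z\delta\ne0$, let
$$\bar\tau(\delta,z)=\left|\frac{\delta}{\Phi^{-1}(p(\delta,z))}\right|,$$
extended to $\delta=0$ by continuity. With $\bar s=|z|\bar\tau(\delta,z)$, the definition says that
$$\Phi(x/\bar s)=F(x).\tag{3}$$

**Corollary 1** (Approximate unbiasedness). *Under Condition 2, if $\tau<\max\{k/|z|,\bar\tau(\delta,z)\}$, then*
$$\left|\mathbb E[\tilde p(\hat\delta,z)]-p(\delta,z)\right|<0.019.$$

### 3.3 Noise tolerance

An estimator is *unbiased* if $\mathbb E[\hat p(\delta+\eta,z)]=p(\delta,z)$ for every $\delta\in\mathbb R$, with the law of $\eta$ held fixed.

**Proposition 3** (Noise tolerance). *For $z\ne0$,*
$$\tau^*:=\inf_{\delta}\bar\tau(\delta,z)=\frac{4\phi(0)}{|z|}.$$
*Under Condition 2 with $\tau>\tau^*$, no estimator is unbiased.*

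The constant comes from comparing two slopes at $x=0$. The target has slope $1/4$, while the mean of an estimator has slope at most $\phi(0)/s$.

**Remark 1.** Proposition 3 has no converse. By an argument of Stefanski (1989), exact unbiasedness fails for every $s>0$. Indeed, for bounded $h$ the function $m(x)=\int h(y)\,s^{-1}\phi((y-x)/s)\,dy$ is entire. If $m=F$ on $\mathbb R$, then $(1+e^{-x})m(x)=1$ on $\mathbb C$, which is false at $x=i\pi$. What $\tau^*$ marks is the level above which unbiasedness already fails at some single pair of gradients $\pm\delta$.

### 3.4 The extreme estimator

The extreme estimator is $\bar p(\hat\delta,z)=\mathbf 1(z\hat\delta>0)$, which is the rule $h_0$.

**Definition 1.** *An estimator is symmetric if $\hat p(u,z)+\hat p(-u,z)=1$ for all $u$ and $z$.*

**Condition 3** (Unimodality). *The noise has a density $f_\eta$ that is non-decreasing to the left of $0$ and non-increasing to the right.*

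**Proposition 4** (Least shrinkage). *Under Conditions 1 and 3, every symmetric estimator satisfies*
$$\left|\mathbb E[\hat p(\hat\delta,z)]-\tfrac12\right|\le\left|\mathbb E[\bar p(\hat\delta,z)]-\tfrac12\right|.$$
*For $z\delta\ne0$, equality holds if and only if $\hat p(\cdot,z)$ coincides with one of $\bar p(\cdot,z)$ and $1-\bar p(\cdot,z)$ almost everywhere on $\{u:f_\eta(u-\delta)\ne f_\eta(u+\delta)\}$.*

**Corollary 2** (Least bias). *Assume Condition 2, $z\delta\ne0$ and $\tau>\bar\tau(\delta,z)$. Let $\hat p$ be a symmetric estimator such that $\hat p(\cdot,z)\neq\bar p(\cdot,z)$ on a set of positive Lebesgue measure. Then*
$$\left|p(\delta,z)-\mathbb E[\bar p(\hat\delta,z)]\right|<\left|p(\delta,z)-\mathbb E[\hat p(\hat\delta,z)]\right|.$$

**Remark 2.** For $z\delta\ne0$, MZ assert strict inequality in both statements whenever $\hat p\ne\bar p$. This needs the qualifications given above, as three examples show.

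- Setting $\bar p$ equal to $1/2$ where $z\hat\delta=0$ gives a symmetric estimator with the same mean, and hence equality in both statements.
- One minus that estimator also gives equality in Proposition 4.
- If $\eta$ is uniform on $[-1,1]$ and $\delta=1/2$, the values of a symmetric estimator on $(-1/2,1/2)$ do not affect its mean.

Our statements give strict inequality in every case where it is true.

## 4 COMPARISON WITH EARLIER PROOFS

The table lists what each statement requires. Lemma 1 is the two-point inequality, and Lemma 2 is the substitution of a normal threshold for a logistic one.

| Statement | Proof in MZ | Proof here |
|---|---|---|
| Proposition 1 | Two algebraic lemmas, a folded integral, sign cases | Lemma 1 with logistic noise |
| Proposition 2 | Bound (2) and a Gaussian integral | Lemma 2 |
| Corollary 1 | Rescaled Proposition 2, then a separate analysis of the indicator branch | Lemma 2, once for both branches |
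| Proposition 3 | Proposition 4, continuity of $\bar\tau$, completeness of the normal family; the infimum is not derived | Lemma 1 as $x\to0$; the infimum is derived |
| Proposition 4 | Two integrals folded using symmetry of the estimator | Lemma 1 |
| Corollary 2 | Proposition 4 | Proposition 4 |

Most of the saving comes from Lemma 1. The sign of $f_\eta(u-\delta)-f_\eta(u+\delta)$ also drives MZ's proof of Proposition 4. Comparing two opposite gradients, however, needs no symmetry of the estimator. This removes both the folding and the completeness argument, and the same lemma then covers Proposition 1.

The proofs of Proposition 2 and Corollary 2 are in substance those of MZ. The device of approximating the logistic CDF by a normal one before and after averaging is older; see for instance Crooks (2013).

Two individual statements can also be reached by classical routes. Proposition 1 is a case of the inequality of Anderson (1955). The non-existence claim in Proposition 3 follows, in a stronger form, from Remark 1. That argument is short, but it uses analytic continuation and yields neither the value of $\tau^*$ nor the other five statements. Our proofs use neither of these results.

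## 5 CONCLUSION

The bias theory of SGBD follows from a two-point inequality and from the fact that variances of independent normal variables add. The constant $4\phi(0)$ is a ratio of slopes, and $0.019$ is twice the bound in (2). As in MZ, all the statements concern a single flip. Their consequences for the invariant distribution of the chain are not addressed here.

# Supplementary Materials

## A PROOFS AND AUXILIARY LEMMAS

If $z=0$, then $p=\tilde p=1/2$ and $\bar p=0$, and each statement is trivial or vacuous. We therefore take $z\ne0$ and use the variables $x,\xi,s,h$ introduced above. The logistic variable $L$, a standard normal variable $Z$ and the noise $\xi$ are taken independent.

### A.1 Proof of Proposition 1

We begin with the two-point inequality.

**Lemma 1.** *Let $W$ have CDF $H$ and an even density $f$ that is non-increasing on $(0,\infty)$. For every measurable $h:\mathbb R\to[0,1]$ and every $x\in\mathbb R$,*
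$$\big|\mathbb E[h(x+W)]-\mathbb E[h(-x+W)]\big|\le|2H(x)-1|.\tag{4}$$
*For $x\ne0$, equality holds if and only if $h$ coincides with one of $h_0$ and $1-h_0$ almost everywhere on the set where $\Delta(y):=f(y-x)-f(y+x)$ is non-zero.*

*Proof.* Both sides are even in $x$ and vanish at $0$, so let $x>0$. The difference of expectations is $\int h\Delta$. Since $|y-x|<|y+x|$ exactly when $y>0$, we have $\Delta\ge0$ on $(0,\infty)$ and $\Delta\le0$ on $(-\infty,0)$. Hence $\int h\Delta$ is largest for $h=h_0$, where it equals $H(x)-H(-x)=2H(x)-1$. It is smallest for $h=1-h_0$, where it takes the opposite value. Changing either choice on a non-null subset of $\{\Delta\neq0\}$ moves the integral strictly away from that extreme. ∎

*Proof of Proposition 1.* Apply Lemma 1 with $W=L$, whose density is $1/(4\cosh^2(y/2))$, and with $h(y)=\Pr(y+\xi>0)$. Then
$$\mathbb E[h(x+L)]=\Pr(x+\xi+L>0)=\mathbb E[F(x+\xi)]=:m(x).$$
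Condition 1 and $F(-y)=1-F(y)$ give $m(-x)=1-m(x)$. So (4) reads $|2m(x)-1|\le|2F(x)-1|$. ∎

### A.2 Proofs of Proposition 2 and Corollary 1

**Lemma 2.** *Under Condition 2, for every $a\ge0$,*
$$\left|\mathbb E[h_a(x+\xi)]-\Phi\!\left(x/\sqrt{s^2+k^2a^2}\right)\right|<\varepsilon.$$

*Proof.* By (1) and (2), $|h_a(y)-\Pr(y+akZ>0)|<\varepsilon$ for all $y$; the two terms coincide when $a=0$. Put $y=x+\xi$ and average, using $\xi+akZ\sim N(0,s^2+k^2a^2)$. ∎

*Proof of Proposition 2.* For $a=1$ the normal term in Lemma 2 is $\Phi(cx/k)$. By (2), it is within $\varepsilon$ of $F(cx)$, and $2\varepsilon=0.019$. ∎

*Proof of Corollary 1.* For the corrected estimator, the normal term in Lemma 2 is $\Phi(x/\max\{s,k\})$. By hypothesis, either $\max\{s,k\}=k$ or $k<s<\bar s$. In both cases this term lies between $\Phi(x/k)$ and $\Phi(x/\bar s)=F(x)$. By (2), it is within $\varepsilon$ of $F(x)$. ∎

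### A.3 Proof of Proposition 3

*Proof.* If $h$ is unbiased, Lemma 1 with $W=\xi$ gives
$$2F(x)-1\le2\Phi(x/s)-1\qquad\text{for all }x>0.$$
Divide by $2x$ and let $x\downarrow0$ to obtain $1/4\le\phi(0)/s$, that is, $\tau\le4\phi(0)/|z|$.

It remains to evaluate the infimum. Put $t=\Phi^{-1}(F(x))$, so that $x=\ell(t):=\log\frac{\Phi(t)}{1-\Phi(t)}$ and $\bar s=\ell(t)/t$. We compare a square with a disc, as in Pólya (1949) and Chu (1955). The square $[-|t|,|t|]^2$ contains the centred disc of radius $|t|$, so their standard Gaussian measures satisfy $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Therefore
$$\ell'(t)=\frac{4\phi(t)}{1-(2\Phi(t)-1)^2}\ge4\phi(0)=\ell'(0).$$
Since $\ell(0)=0$, we get $\inf_{t\ne0}\ell(t)/t=4\phi(0)$. ∎

### A.4 Proofs of Proposition 4 and Corollary 2

*Proof of Proposition 4.* By Conditions 1 and 3, Lemma 1 applies to $W=\xi$. Symmetry of $h$ and of $\xi$ gives $\mathbb E[h(-x+\xi)]=1-\mathbb E[h(x+\xi)]$. Also $H(x)=\mathbb E[h_0(x+\xi)]$. Thus (4), with its equality case, is the claim. ∎

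*Proof of Corollary 2.* Let $x>0$. Proposition 4, the assumption $s>\bar s$ and (3) give
$$\mathbb E[h(x+\xi)]\le\mathbb E[h_0(x+\xi)]=\Phi(x/s)<\Phi(x/\bar s)=F(x).$$
For normal noise, $\Delta(y)\ne0$ whenever $y\ne0$. Equality in the first step would therefore force $h=h_0$ or $h=1-h_0$ almost everywhere. The former is excluded by hypothesis, and the latter has mean $1-\Phi(x/s)<\Phi(x/s)$. Replacing $x$ by $-x$ replaces every term of the display by one minus itself, which covers $x<0$. ∎

## B VERIFICATION OF THE NUMERICAL BOUND

MZ quote (2) from the literature. For completeness we check it by locating the extrema, as in Haley's calculation (see Camilli, 1994).

The function $D(t)=F(kt)-\Phi(t)$ is odd and vanishes at $0$ and at infinity. Its derivative has the sign of
$$\psi(t)=\log\frac{kF'(kt)}{\phi(t)}=\text{const}+\frac{t^2}{2}-2\log\cosh\frac{kt}{2}.$$
Now $\psi'(t)=t-k\tanh(kt/2)$ is strictly convex on $[0,\infty)$ and vanishes at $0$, so it has at most one positive zero. By Rolle's theorem, $D$ has at most two positive critical points. The following values, rounded to six decimals, place one in $(0.570,0.575)$ and the other in $(2.040,2.045)$.

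| $t$ | $0.570$ | $0.575$ | $2.040$ | $2.045$ |
|---|---|---|---|---|
| $kF'(kt)$ | 0.339223 | 0.337921 | 0.049716 | 0.049320 |
| $\phi(t)$ | 0.339124 | 0.338155 | 0.049800 | 0.049294 |
| $F(kt)$ | 0.725147 | | 0.969883 | |
| $\Phi(t)$ | 0.715661 | | 0.979325 | |

At both left endpoints, $|D|\le0.009487$. Since $|F''|\le F'\le1/4$ and $|\phi'|\le\phi(1)$, we have $|D''|\le k^2/4+\phi(1)<1$. Taylor expansion about each critical point then gives
$$\sup_t|D(t)|\le0.009487+\tfrac12(0.005)^2<0.0095.\qquad ∎$$
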